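# Quenching Time Optimal Control on a Ring: Chattering at the Rate of a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the quenching time of the ring $y_i'=1/(1-y_{i-1})+(Bu)_i$, $i$ modulo $d$, with $y_i(0)<1$ and $\|u\|\le\rho_0$, and we ask how optimal controls behave as the optimal time $t^*$ is approached. Let $B$ be constant and invertible. If $d=2$, which is a system introduced by P. Lin, every optimal control has a limit. If $d\ge4$, then for every initial datum, every optimal control oscillates forever along a closed curve. If $d=3$, this happens outside a closed null set of initial data, which can be nonempty. Next let $d\ge3$, and let the control be scalar, with a constant input vector that has no zero entry and has $\nu$ cyclic sign changes. Outside a closed null set of initial data, every optimal control is bang-bang on a terminal interval. On that interval it switches $(\nu/d)\log^*\frac1{t^*-t}+O(1)$ times before time $t$, where $\log^*$ is the iterated logarithm.

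**Key Words.** quenching time, optimal control, chattering, cyclic systems

**AMS subject classifications.** 49K15, 49J15, 34C12

## 1 Introduction

We begin with notation. Let $d\ge2$, $m\ge1$, $\rho_0>0$ and $B(\cdot)\in L^\infty(0,+\infty;\mathbb R^{d\times m})$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $e_1,\dots,e_d$ is the standard basis. *Indices of coordinates are always read modulo $d$.* Inequalities between vectors are componentwise. For $r>0$, $\log^*r$ is the number of times that $\ln$ must be applied to $r$ to reach a number at most $1$. Put

$$\mathcal U_{ad}=\{u:[0,+\infty)\to\mathbb R^m\ \text{measurable};\ \|u(t)\|\le\rho_0\ \text{a.e.}\},\qquad K_0=\rho_0\operatorname{ess\,sup}\|B(\cdot)\|.$$

We consider the system

$$y'(t)=f(y(t))+B(t)u(t),\quad y(0)=y^0,\qquad f_i(y)=\frac1{1-y_{i-1}},\tag{1.1}$$

in $S=\{y\in\mathbb R^d;\ y_i<1\text{ for all }i\}$. Let $[0,T_q(y^0,u))$ be the maximal interval of existence in $S$. If $T_q$ is finite, all components tend to $1$ at that time (Lemma 2.1.1), and we say that the solution quenches. Our problem is

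$$(P)_{y^0}\qquad t^*(y^0)=\min_{u\in\mathcal U_{ad}}T_q(y^0,u).$$

Initial data with $y_i^0>1$ for all $i$ reduce to this case by the change $y_i\mapsto2-y_i$, $u\mapsto-u$.

For $d=2$, $f$ is the field $f^{(3)}$ of Lin [11]. That paper proves that the two components quench together and at comparable speeds, and that optimal controls exist. It leaves the maximum principle for $f^{(3)}$ open, and suggests extensions to $\mathbb R^d$. For the two other fields of [11], the adjoint state is shown to vanish at $t^*$. Such a terminal condition does not say where the control should push at the end. For (1.1) the geometry does not say so either, since every quenching trajectory ends at the corner of $S$. This raises the following question.

*When all components must quench together, does an optimal control settle on a final direction?*

We first need the maximum principle.

**Theorem 1.1.** *Let $d\ge2$ and $y^0\in S$. Then $(P)_{y^0}$ has optimal controls. For each optimal control $u^*$, with state $y^*$, there is $\psi\in C([0,t^*];\mathbb R^d)$, with positive components on $[0,t^*)$, such that*

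$$\psi_i(t)=\int_t^{t^*}\frac{\psi_{i+1}(s)}{(1-y_i^*(s))^2}\,ds,\qquad\lim_{t\to t^*}\langle\psi(t),f(y^*(t))\rangle=1,\tag{1.2}$$

$$\langle\psi(t),B(t)u^*(t)\rangle=\max_{\|u\|\le\rho_0}\langle\psi(t),B(t)u\rangle\quad\text{for a.e. }t\in[0,t^*].\tag{1.3}$$

*If $d=2$, then $\psi(t)/\|\psi(t)\|$ has a limit as $t\to t^*$.*

Thus, if $d=2$ and $B$ is constant and invertible, $u^*=\rho_0B^T\psi/\|B^T\psi\|$ has a limit. In higher dimensions the components can take turns. For $d\ge3$, we say that a solution **quenches in relay** if $T_q<+\infty$ and there are times $t_k\uparrow T_q$, $k\ge k_0$, such that

$$y_{k-1}(t_k)=y_k(t_k),\qquad\max_{j\ne k-1,k}\frac{1-y_k(t_k)}{1-y_j(t_k)}\to0.\tag{1.4}$$

Let $\mathcal N$ be the set of $y^0\in S$ for which at least one optimal state does not quench in relay. The next two theorems are our main results.

**Theorem 1.2.**

(i) *If $d\ge3$, then $\mathcal N$ is closed in $S$ and has Lebesgue measure zero.*

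(ii) *If $d\ge4$, $m=d$ and $B(t)$ is invertible for a.e. $t$, then $\mathcal N$ is empty.*

(iii) *If $d=m=3$, $B=I$ and $r>0$ is small, then $(1-r,1-r,1-r)^T\in\mathcal N$, and a constant control is optimal for this initial datum.*

**Theorem 1.3.** *Let $d\ge3$, let $y^*$ be an optimal state that quenches in relay, and let $\psi$ be as in Theorem 1.1. The times in (1.4) can be chosen so that $\varepsilon_k=t^*-t_k$ satisfies*

$$\ln\frac{\varepsilon_k}{\varepsilon_{k+1}}\sim2\sqrt{\frac{\varepsilon_{k+2-d}}{\varepsilon_k}}\to+\infty,\qquad\log^*\frac1{\varepsilon_k}=k+O(1),\tag{1.5}$$

*and so that, uniformly for $t\in[t_k,t_{k+1}]$ as $k\to+\infty$,*

$$\frac{\psi(t)}{\psi_k(t)}=\frac{t^*-t}{\varepsilon_k}\,e_{k-1}+e_k+\frac{\varepsilon_{k+1}}{t^*-t}\,e_{k+1}+o(1).\tag{1.6}$$

**Corollary 1.4.** *Let $d\ge3$, let $B$ be constant, and let $y^0\in S\setminus\mathcal N$. Every optimal control $u^*$, after a change on a null set, has the following properties.*

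(i) *Suppose that $m=d$ and $B$ is invertible. Then the set of limit points of $u^*(t)$ as $t\to t^*$ is a simple closed curve. It is the image of the closed polygon $e_1e_2\cdots e_de_1$ under $p\mapsto\rho_0B^Tp/\|B^Tp\|$.*

(ii) *Suppose that $m=1$ and $B=(\beta_1,\dots,\beta_d)^T$ has no zero entry. Let $\nu$ be the number of $i$ modulo $d$ with $\beta_{i-1}\beta_i<0$. Then there is $\bar t<t^*$ such that $u^*$ is bang-bang on $[\bar t,t^*)$, and its number of switchings in $[\bar t,t]$ is*

$$\frac\nu d\,\log^*\frac1{t^*-t}+O(1).\tag{1.7}$$

The notion of quenching goes back to Kawarada [9]. Whether the components of a system of two equations quench together is studied in [5]. Minimal blowup and quenching times were treated by Lin and Wang [12] and Lin [11]. Lou, Wen and Xu [14] proved a maximum principle for at least one optimal relaxed control of a general singular system with a convex target. They also used monotonicity to reach every optimal control in particular examples. Lou and Wang [13] obtained maximum principles for classes of autonomous systems. Theorem 1.1 belongs to this line of work, and its proof uses the monotonicity idea of [14]. These papers concern existence and necessary conditions. We know of no earlier result on chattering in a quenching problem.

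Chattering was discovered by Fuller [7]; see [10, 17] for the general theory and [2] for generic bounds on its complexity. In Fuller's example the switching times converge geometrically, which reflects a scaling symmetry. The uncontrolled ring also has a scaling symmetry, with the self-similar solution $1-y_i=\sqrt{2(T-t)}$. Relay solutions break this symmetry, and the law (1.7) has $\log^*$ where Fuller's has $\log$. The switchings accumulate at a pole of $f$, where the theory of smooth systems does not apply. The method of [11] does not apply either. It rests on the estimate $1/(1-y_i)\le C(T_q-t)^{-2/3}$, which is false for relay solutions (Remark 2.3.1).

The proof has three parts. We show first that the lower bound $\prod_i(1-y_i)\ge(T_q-t)^{5/4}$ near $T_q$ forces a relay, whatever the control. We then obtain this bound for optimal states, by a volume inequality for Theorem 1.2(i) and by second order optimality conditions for Theorem 1.2(ii). Last, we solve the adjoint system asymptotically along a relay.

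Several ideas are borrowed. The integrability of $1/(1-y_i)$ is read off from the neighbouring equation, as in [11, Lemma 2.2.3]. Aizenman [1] used preservation of volume to show that almost every orbit of a flow avoids a small set; Lemma 4.2 gives a bound of this kind for all controls at once. The variations in Lemma 5.1 express the interior sphere property of attainable sets [3]. In similarity variables the ring is a Lotka–Volterra system, and we use Volterra's Lyapunov function [8]. The relay is a degenerate relative of the May–Leonard cycle [15]. The rescaling in Section 5 is a fluid limit, as used in queueing theory [6].

Section 2 contains the lemmas on arbitrary controls, and Section 3 the proof of Theorem 1.1. Theorem 1.2 is proved in Sections 4 and 5. Theorem 1.3 and Corollary 1.4 are proved in Section 6.

## 2 Preliminary Lemmas

From now on we use the variables $x_i=1-y_i$ in $O=(0,+\infty)^d$, and regard $T_q$, $t^*$ and $\mathcal N$ as given in these variables. With $b=Bu$, the system is

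$$x_i'=-\frac1{x_{i-1}}-b_i=-\frac{\theta_i}{x_{i-1}},\qquad\theta_i=1+b_ix_{i-1}.\tag{2.1}$$

We write

$$T=T_q,\qquad w_i=\frac1{x_{i-1}x_i},\qquad\Pi(x)=\prod_ix_i,\qquad Q=\Big(0,\frac1{2K_0+2}\Big)^d.$$

In $Q$ we have $1/2\le\theta_i\le3/2$. The positive constants $C,c$ may change from line to line and, unless stated otherwise, may depend on the solution considered.

### 2.1 Simultaneous quenching

**Lemma 2.1.1.** (a) *If $T<+\infty$, then $1/x_i\in L^1(0,T)$ and $x_i(t)\to0$ as $t\to T$, for every $i$.*

(b) *If $x(t)\in Q$, then all components decrease on $[t,T)$, $T<+\infty$, and*

$$\tfrac12(T-t)\le\min_ix_{i-1}(t)x_i(t)\le3(T-t).\tag{2.2}$$

(c) *If $t<T$ and $u=0$ on $[t,+\infty)$, then $T-t\le\min_ix_{i-1}(t)x_i(t)$.*

**Proof.** (a) The equation for $x_{i+1}$ gives $\int_0^tx_i^{-1}\le x_{i+1}(0)+K_0T$. Hence $x'$ is integrable, and $x$ has a limit $x(T)\in\partial O$. Suppose that $x_i(T)=0$ and $x_{i-1}(T)>0$. Then $x_i(t)\le C(T-t)$, which contradicts the integrability of $1/x_i$. Going round the ring, we get $x(T)=0$.

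(b) The components decrease while $x\in Q$, so $x$ stays in $Q$. There $(x_{i-1}x_i)'\le-1/2$, which gives $T<+\infty$ and the first inequality. Since $w_i'=w_i(\theta_iw_i+\theta_{i-1}w_{i-1})$, the function $W=\max_iw_i$ satisfies $(1/W)'\ge-3$ a.e. Also $1/W\to0$ as $t\to T$. This gives the second inequality.

(c) In this case $(x_{i-1}x_i)'\le-1$ throughout $O$. #

**Lemma 2.1.2.** *Let $x^0_n\to x^0\in O$, and let $u_n\to u$ weakly star in $L^\infty$, with $u_n\in\mathcal U_{ad}$. Then the solutions converge uniformly on compact subintervals of $[0,T_q(x^0,u))$, and $T_q(x_n^0,u_n)\to T_q(x^0,u)$ in $(0,+\infty]$.*

**Proof.** The functions $\int_0^tB(u_n-u)$ tend to zero locally uniformly. Gronwall's inequality gives the first assertion, and hence $\liminf T_q(x_n^0,u_n)\ge T=T_q(x^0,u)$. Let $T<+\infty$, and take $t<T$ with $x(t)\in Q$. Then (2.2) gives $\limsup T_q(x_n^0,u_n)\le t+2\|x(t)\|^2$. Let $t\to T$. #

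### 2.2 The linearized and the adjoint systems

Fix a solution with $T<+\infty$, and consider on $[0,T)$ the systems

$$z_i'=\frac{z_{i-1}}{x_{i-1}^2},\qquad\qquad\psi_i'=-\frac{\psi_{i+1}}{x_i^2}.\tag{2.3}$$

The first preserves nonnegativity forward in time, and the second preserves it backward in time. We put $\tau_i=x_{i-1}z_i$ and $q_i=\psi_i/x_{i-1}$. Then $\langle\psi,z\rangle=\sum_iq_i\tau_i$ is constant, and

$$\tau_i'=w_{i-1}(\tau_{i-1}-\theta_{i-1}\tau_i),\qquad q_i'=\theta_{i-1}w_{i-1}q_i-w_iq_{i+1}.\tag{2.4}$$

By Lemma 2.1.1, $(\theta_i-1)w_i=b_i/x_i$ is integrable on $(0,T)$.

**Lemma 2.2.1.** (a) *There is $C$ such that $\|\tau(t)\|\le C\|\tau(t')\|$ for all solutions $\tau$ and all $0\le t'\le t<T$.*

(b) *Let $\psi$ be a nontrivial nonnegative solution on $[0,T)$. Then its components are positive, $H=\sum_iq_i$ has a finite positive limit at $T$, and $\psi(t)\to0$ as $t\to T$.*

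**Proof.** Let $\kappa=K_0\sum_i1/x_i\in L^1(0,T)$. By (2.4),
$$(\max_i|\tau_i|)'\le\kappa\max_i|\tau_i|,\qquad|H'|\le\kappa H.$$
This proves (a) and the assertion about $H$. Consequently $\psi_i\le Hx_{i-1}\to0$. Each $\psi_i$ is nonincreasing. If $\psi_i(t)=0$, then $\psi_i$ vanishes on $[t,T)$, and hence so do $\psi_{i+1},\psi_{i+2},\dots$. This would make $\psi$ trivial. #

### 2.3 Quenching in relay

In this subsection $d\ge3$ and $u\in\mathcal U_{ad}$ is arbitrary. Fix $\eta_0\in(0,1/20)$ such that $16e^{-1/(6\eta)}\le\eta^3$ for $0<\eta\le\eta_0$. We call $t$ a *handover time of index $k$*, with *level* $a$ and *ratio* $\eta$, if

$$x(t)\in Q,\qquad x_{k-1}(t)=x_k(t)=a,\qquad\eta=\frac aA<\eta_0,\quad\text{where }A=\min_{j\ne k-1,k}x_j(t).$$

**Lemma 2.3.1.** *Such a time $t$ is followed by a handover time $t'>t$ of index $k+1$, with level at most $\eta^3a$ and ratio at most $\eta/2$. Moreover,*

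$$\int_t^{t'}\frac{ds}{x_j}\le5\eta a\quad(j\ne k-1,k),\qquad x_j(t)-x_j(t')\le8\eta a\quad(j\ne k,k+1),\tag{2.5}$$

$$\min\{x_k/x_{k+1},\ x_k/a\}\le2\eta\quad\text{on }[t,t'].\tag{2.6}$$

**Proof.** Let $t'$ be the first time after $t$ at which either $x_{k+1}=x_k$, or $x_j=x_j(t)/2$ for some $j\ne k,k+1$. Then $t'<T$, and $t'-t\le2a^2$ by (2.2). For $j\ne k-1,k,k+1$, the integral in (2.5) is therefore at most $4a^2/A=4\eta a$. The same bound holds for the integral of $1/x_{k+1}$ over the part of $[t,t']$ where $x_{k+1}\ge A/2$.

To treat the remaining part, use $x_{k+1}$ as the independent variable. We have

$$\frac{d\ln x_k}{dx_{k+1}}=\frac{\theta_k}{\theta_{k+1}x_{k-1}}\ge\frac1{3a}.\tag{2.7}$$

Hence, wherever $x_{k+1}\le A/2$,
$$x_k\le\mu:=ae^{-1/(6\eta)}\le\eta^3a/16.$$
This proves (2.6). On the same part of $[t,t']$ we have $x_k\le\min\{\mu,x_{k+1}\}\le\sqrt{\mu x_{k+1}}$ and $ds\le2x_k|dx_{k+1}|$. Its contribution to the integral of $1/x_{k+1}$ is thus at most

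$$2\int_0^A\sqrt{\mu/r}\,dr=4\sqrt{\mu A}\le\eta a.$$

The first inequality of (2.5) follows, and (2.1) gives the second.

Since $8\eta a<a/2$, no $x_j$ with $j\ne k,k+1$ has been halved at $t'$. So $x_{k+1}(t')=x_k(t')$. This value is at most $a\le A/2$, and hence at most $\mu$. All other components exceed $a/2$ at $t'$, so the new ratio is at most $2\mu/a\le\eta/2$. #

**Lemma 2.3.2.** *A solution quenches in relay if and only if it has a handover time. In that case, let $t_k$ be the successive handover times given by Lemma 2.3.1, where $t_k$ has index $k$ and level $a_k$. Then $\varepsilon_k=T-t_k$ satisfies $\varepsilon_k\sim a_k^2$ and (1.5).*

**Proof.** The times in (1.4) are handover times for large $k$. Conversely, starting from one handover time, Lemma 2.3.1 gives ratios $\eta_k\to0$ and levels with $a_{k+1}/a_k\to0$. Hence $t_k\uparrow T$, and (1.4) holds.

Put $I_k=[t_k,t_{k+1}]$. On $I_k$ we have $\theta_j=1+o(1)$ for all $j$. By (2.5), we also have $x_j=(1+o(1))x_j(t_k)$ for $j\ne k,k+1$. In particular $x_{k-1}\sim a_k$ on $I_k$. The equation for $x_k$ gives
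$$t_{k+1}-t_k\sim a_k(a_k-a_{k+1})\sim a_k^2.$$
As $\varepsilon_{k+1}\le2a_{k+1}^2$, we obtain $\varepsilon_k\sim a_k^2$.

The component $x_{k+1}$ equals $a_{k+2-d}$ at the time $t_{k+2-d}$. It changes by a factor $1+o(1)$ on each of $I_{k+2-d},\dots,I_{k-1}$. Integrating the equality in (2.7) over $I_k$, we find

$$\ln\frac{a_k}{a_{k+1}}\sim\frac{x_{k+1}(t_k)-a_{k+1}}{a_k}\sim\frac{a_{k+2-d}}{a_k}.\tag{2.8}$$

This is the first part of (1.5).

For large $k$, (2.8) implies $1/a_{k+1}\le\exp(1/a_k)$. Put $\gamma_k=a_{k-1}/(4a_k)$, so that $\gamma_k\to+\infty$ and $\gamma_k\le1/a_k$. Since $a_{k+2-d}\ge a_{k-1}$, (2.8) also implies $\ln(4\gamma_{k+1})\ge2\gamma_k$. Hence $\gamma_{k+1}\ge\exp\gamma_k$ for large $k$. Together these bounds give $\log^*(1/a_k)=k+O(1)$, and the second part of (1.5) follows. #

**Remark 2.3.1.** A relay solution cannot satisfy $\max_i1/x_i\le C(T-t)^{-\gamma}$ with $\gamma<1$. Otherwise (2.1) would give $\max_ix_i\le C(T-t)^{1-\gamma}$, and so $a_k\le Ca_{k+1}^{2-2\gamma}$. Then $\ln(1/a_k)$ would grow at most geometrically, contrary to (1.5).

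**Lemma 2.3.3.** *Suppose that $T<+\infty$ and that*

$$\Pi(x(t))\ge(T-t)^{5/4}\quad\text{for all }t\text{ close to }T.\tag{2.9}$$

*Then the solution quenches in relay.*

**Proof.** Put $\varepsilon=T-t$, and let $x_{(1)}\le x_{(2)}\le x_{(3)}$ be the three smallest components. For small $\varepsilon$, (2.2) and (2.9) give

$$x_{(1)}x_{(2)}\le3\varepsilon,\qquad x_{(1)}\le\sqrt{3\varepsilon},\qquad x_{(3)}\ge\varepsilon^{1/4}/3.$$

*Case 1. $x_{(1)}=x_{(2)}$ at times arbitrarily close to $T$.* Consider such a time. If the two smallest components are not neighbours on the ring, (2.2) gives $x_{(1)}x_{(3)}\le3\varepsilon$. Then $\Pi\le(3\varepsilon)^{3/2}$, which contradicts (2.9) for small $\varepsilon$. So they are neighbours. Since $x_{(1)}/x_{(3)}\le C\varepsilon^{1/4}$, we have a handover time.

*Case 2. $x_{(1)}<x_{(2)}$ near $T$.* Then one fixed component $x_k$ is the smallest near $T$. The formula $x_j(t)=\int_t^T\theta_j/x_{j-1}$ shows that $x_j\le3x_{k+1}$ for every $j$. Hence $x_{k+1}\ge\varepsilon^{1/4}/9$. The same formula now gives $x_k\le x_{k+2}\le C\varepsilon^{3/4}$. These are two different components, because $d\ge3$. So $\Pi\le C\varepsilon^{3/2}$, which contradicts (2.9). #

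## 3 Existence of Optimal Controls and Pontryagin Maximum Principle

**Proof of Theorem 1.1.** *Step 1. Existence.* By Lemma 2.1.1(c), $T_q(x^0,0)<+\infty$. The set $\mathcal U_{ad}$ is sequentially weakly star compact, so Lemma 2.1.2 gives an optimal control. Let $u^*$ be any optimal control, and let $x$ be its state.

*Step 2. Separation at a time $t_1\in(0,t^*)$.* No admissible state $\tilde x$ with the same initial datum satisfies $\tilde x_i(t_1)<x_i(t_1)$ for all $i$. Indeed, suppose that one does, and continue it with the control $u^*$. By optimality it exists on $[0,t^*)$. The difference $\delta=x-\tilde x$ solves $\delta_i'=\delta_{i-1}/(x_{i-1}\tilde x_{i-1})$ after $t_1$. So $x_i(t)>\delta_i(t)\ge\delta_i(t_1)>0$ on $[t_1,t^*)$, which contradicts $x(t)\to0$.

For $u\in\mathcal U_{ad}$, let $\zeta^u$ solve
$$\zeta_i'=\zeta_{i-1}/x_{i-1}^2-(B(u-u^*))_i,\qquad\zeta(0)=0.$$
The state of $u^*+\lambda(u-u^*)$ at time $t_1$ is $x(t_1)+\lambda\zeta^u(t_1)+o(\lambda)$ as $\lambda\downarrow0$. Hence the convex set $\{\zeta^u(t_1);\ u\in\mathcal U_{ad}\}$, which contains $0$, does not meet $-O$. There is thus a nonzero $p\ge0$ with $\langle p,\zeta^u(t_1)\rangle\ge0$ for all $u$. The adjoint solution $\psi^{t_1}$ with $\psi^{t_1}(t_1)=p$ is nonnegative on $[0,t_1]$, and

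$$\int_0^{t_1}\langle\psi^{t_1},B(u-u^*)\rangle\,dt\le0\quad\text{for all }u\in\mathcal U_{ad}.$$

Therefore $\psi^{t_1}$ satisfies (1.3) a.e. on $[0,t_1]$.

*Step 3. Passage to the limit.* Normalize $\|\psi^{t_1}(0)\|=1$, and let $t_1\uparrow t^*$ along a sequence for which $\psi^{t_1}(0)$ converges. We obtain a nontrivial nonnegative adjoint solution $\psi$ on $[0,t^*)$ that satisfies (1.3). By Lemma 2.2.1(b), a positive multiple of $\psi$, extended by zero at $t^*$, is continuous, has positive components before $t^*$, and satisfies (1.2).

*Step 4. The case $d=2$.* Now $w_1=w_2=w$, and $\int^{t^*}w=+\infty$ by (2.2). The derivative of $\ln(x_1/x_2)$ is $b_2/x_2-b_1/x_1$, which is integrable. So $x_1/x_2$ has a finite positive limit.

By (2.4), the bounded function $g=q_1-q_2$ satisfies $|g|'=2w|g|+h$ with $h\in L^1$. Hence $\int^{t^*}w|g|<+\infty$ and $|g|$ converges. Its limit must be zero. Thus $q_1,q_2\to1/2$, and $\psi_1/\psi_2=q_1x_2/(q_2x_1)$ converges. #

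## 4 Relay for Almost Every Initial Datum

Since $\operatorname{div}f=0$, each fixed control generates a flow that preserves volume. The optimal control, however, depends on the initial datum. Convexity allows us to treat all controls together. We write $|E|$ for the outer Lebesgue measure of $E$.

**Lemma 4.1.** *Let $\Omega\subset\mathbb R^d$ be open, let $D\subset\Omega$ be convex and closed in $\Omega$, and let $U\subset\mathbb R^d$ be compact and nonempty. Then the set $E=\{z;\ z-U\subset\Omega,\ z-U\not\subset D\}$ satisfies $|E|\le|\Omega\setminus D|$.*

**Proof.** Let $\varphi$ be the distance to $D$, or $\varphi\equiv1$ if $D$ is empty. This function is convex, vanishes on $D$, and is positive on $\Omega\setminus D$. Let $(p^l)_{l\ge1}$ be dense in $U$. The open sets
$$E_n=\{z;\ z-U\subset\Omega,\ \max_{l\le n}\varphi(z-p^l)>0\}$$
increase to $E$. For $z\in E_n$, let $l(z)$ be the least index at which the maximum is attained. The map $z\mapsto z-p^{l(z)}$ sends $E_n$ into $\Omega\setminus D$, and it is a translation on each of finitely many Borel sets. It suffices to show that it is injective.

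Suppose that $z-p^l=z'-p^{l'}=\zeta$, where $l=l(z)$ and $l'=l(z')$. At both points $z-p^{l'}$ and $z'-p^l$, the value of $\varphi$ is at most $\varphi(\zeta)$. Their midpoint is $\zeta$, so both values equal $\varphi(\zeta)$ by convexity. Minimality of the indices gives $l\le l'$ and $l'\le l$. Hence $z=z'$. #

**Lemma 4.2.** *Let $M>0$, $t>0$ and $0<\delta<1/2$. Let $Z(t,\delta)$ be the set of $x^0\in(0,M)^d$ such that $t^*(x^0)>t$ and $\Pi(x(t;x^0,u))\le\delta$ for some $u\in\mathcal U_{ad}$. Then*

$$|Z(t,\delta)|\le C\delta|\ln\delta|^{d-1},$$

*where $C$ depends only on $d$, $M$ and $K_0$.*

**Proof.** *Step 1. A convex set.* By Lemma 2.1.1(c), we may assume $t<M^2$. Then all states under consideration satisfy $\sum_ix_i\le R:=d(M+K_0M^2)$ on $[0,t]$. Put

$$D=\Big\{x\in O;\ (\Pi(x)/\delta)^{1/d}+\sum_ix_i\ge R+2\Big\}.$$

This set is convex and closed in $O$. It is also *increasing*, that is, $D+[0,+\infty)^d\subset D$. Since $O\setminus D\subset\{x\in(0,R+2)^d;\ \Pi(x)\le(R+2)^d\delta\}$, we have

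$$|O\setminus D|\le C\delta|\ln\delta|^{d-1}.$$

From each point of $Z(t,\delta)$, some control reaches the open set $O\setminus D$ at time $t$.

*Step 2. A discrete system.* Let $h=t/n$. Let $\Phi$ be the time $h$ map of (2.1) with $u=0$, defined on the open set $O_h=\{x^0;\ T_q(x^0,0)>h\}$. It is injective and preserves volume.

Since $-1/r$ is concave for $r>0$, a convex combination of two uncontrolled solutions is a subsolution. Since $-1/r$ is increasing, the system is cooperative, and a solution that starts above a subsolution stays above it (Kamke's theorem; see [16]). Therefore, for $x^1,x^2\in O_h$ and $0\le\lambda\le1$,

$$x\ge\lambda x^1+(1-\lambda)x^2\ \Longrightarrow\ x\in O_h\ \text{ and }\ \Phi(x)\ge\lambda\Phi(x^1)+(1-\lambda)\Phi(x^2).\tag{4.1}$$

The sets $U_k=\{\int_{kh}^{(k+1)h}Bu;\ u\in\mathcal U_{ad}\}$ are compact. Starting from $\Omega_n=O$ and $D_n=D$, define

$$\Omega_k=\{x\in O_h;\ \Phi(x)-U_k\subset\Omega_{k+1}\},\qquad D_k=\{x\in O_h;\ \Phi(x)-U_k\subset D_{k+1}\}.$$

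By backward induction and (4.1), $\Omega_k$ is open, and $D_k\subset\Omega_k$ is convex, increasing and closed in $\Omega_k$. Lemma 4.1 and the preservation of volume give $|\Omega_k\setminus D_k|\le|\Omega_{k+1}\setminus D_{k+1}|$. Hence

$$|\Omega_0\setminus D_0|\le|O\setminus D|\quad\text{for every }n.\tag{4.2}$$

*Step 3. Passage to the limit.* Fix $x^0\in Z(t,\delta)$. Switching off a control at a time $s\le t$ and applying Lemma 2.1.1(c), we get
$$x_{i-1}(s)x_i(s)\ge t^*(x^0)-t>0.$$
So all admissible states starting at $x^0$ remain in one compact subset of $O$ during $[0,t]$. Near this subset the vector field is smooth, and the scheme

$$X^0=x^0,\qquad X^{k+1}=\Phi(X^k)-\int_{kh}^{(k+1)h}Bu$$

has local error $O(h^2)$, uniformly in $u$. By the discrete Gronwall inequality, for large $n$ the scheme is defined for every $u$, stays in $O$, and satisfies $\|X^n-x(t;x^0,u)\|=O(h)$. It follows that $x^0\in\Omega_0\setminus D_0$ for all large $n$. Fatou's lemma and (4.2) finish the proof. #

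**Proof of Theorem 1.2(i).** *Step 1. $\mathcal N$ is a null set.* Fix $M$, and let $Z_n$ be the union of the sets $Z(j2^{-n},2^{-6n/5})$ over $1\le j\le2^nM^2$. By Lemma 4.2, $|Z_n|\le Cn^{d-1}2^{-n/5}$. By the Borel–Cantelli lemma, almost every $x^0\in(0,M)^d$ belongs to only finitely many $Z_n$.

Let $x$ be any optimal state for such an $x^0$. For $t$ close to $t^*$, choose $n$ with $2^{-n}<t^*-t\le2^{1-n}$, and then $j$ with $t<j2^{-n}<t^*$. The components decrease near $t^*$, so

$$\Pi(x(t))\ge\Pi(x(j2^{-n}))>2^{-6n/5}\ge\Big(\frac{t^*-t}2\Big)^{6/5}.$$

Thus (2.9) holds, and $x^0\notin\mathcal N$.

*Step 2. $\mathcal N$ is closed.* Let $x_n^0\to x^0\in O$, and let $u_n$ be optimal controls for $x_n^0$ whose states do not quench in relay. We may assume that $u_n\to u$ weakly star. For every $\tilde u\in\mathcal U_{ad}$, Lemma 2.1.2 allows us to pass to the limit in $T_q(x_n^0,u_n)\le T_q(x_n^0,\tilde u)$. Hence $u$ is optimal for $x^0$.

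Suppose that its state has a handover time $t_k>0$. Near $t_k$,
$$(x_k-x_{k-1})'\le-\frac1{2x_{k-1}}+\frac3{2x_{k-2}}<0,$$
so $x_k-x_{k-1}$ changes sign at $t_k$. The other conditions for a handover time are open. By uniform convergence, the state of $u_n$ has a handover time for large $n$, contrary to Lemma 2.3.2. So $x^0\in\mathcal N$. #

## 5 Relay for Every Initial Datum

**Lemma 5.1.** *Suppose that $m=d$ and that $B(t)$ is invertible for a.e. $t$. Let $x$ be an optimal state, let $\psi$ be as in Theorem 1.1, and fix $t_0\in(0,t^*)$ with $x(t_0)\in Q$. Then every solution $z$ of the linearized system in (2.3) with $\langle\psi,z\rangle=0$ satisfies*

$$|\tau_i|\le C(x_{i-1}x_i)^{1/2}\quad\text{on }[t_0,t^*),\text{ for all }i,\tag{5.1}$$

$$\int_{t_0}^{t^*}\sum_iq_{i+1}w_i^2\tau_i^2\,dt<+\infty.\tag{5.2}$$

**Proof.** Choose $E\subset(0,t_0)$ of positive measure on which $B^{-1}$ is bounded. Put $\chi(t)=|E\cap(0,t)|/|E|$. Let $h=-|E|^{-1}B^{-1}z$ on $E$, and $h=0$ elsewhere. By (1.3), $u^*=\rho_0B^T\psi/\|B^T\psi\|$. Hence $\|u^*\|=\rho_0$ and $\langle u^*,h\rangle=0$ a.e. on $E$.

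Define $u^\lambda=\rho_0(u^*+\lambda h)/\|u^*+\lambda h\|$ on $E$, and $u^\lambda=u^*$ elsewhere. These controls are admissible, and $u^\lambda=u^*+\lambda h+O(\lambda^2)$ uniformly. The first variation of the state in the direction $h$ is $\chi z$. So the state $x^\lambda$ of $u^\lambda$ satisfies

$$\delta(t_0)=\lambda z(t_0)+O(\lambda^2),\qquad\delta:=x^\lambda-x,$$

for $|\lambda|\le\lambda_0$, with some $\lambda_0>0$. By optimality, $x^\lambda$ exists and is positive on $[0,t^*)$. After $t_0$,

$$\delta_i'=\frac{\delta_{i-1}}{x_{i-1}^2}-\frac{\delta_{i-1}^2}{x_{i-1}^2x_{i-1}^\lambda}.\tag{5.3}$$

The last term is nonpositive. Thus $\delta\le\lambda z+C\lambda^2\hat z$ on $[t_0,t^*)$, where $\hat z$ is the linearized solution with $\hat z(t_0)=(1,\dots,1)^T$. By Lemma 2.2.1(a), $x_{i-1}\hat z_i$ is bounded. Therefore

$$0<x_{i-1}x_i^\lambda\le x_{i-1}x_i+\lambda\tau_i+C\lambda^2.$$

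Taking $\lambda=\pm\lambda_0(x_{i-1}(t)x_i(t))^{1/2}$ at each time $t$, we obtain (5.1).

By (5.3) and the inequality $\delta\ge-x$,

$$\int_{t_0}^t\sum_i\frac{\psi_{i+1}\delta_i^2}{x_i^2x_i^\lambda}=\langle\psi,\delta\rangle(t_0)-\langle\psi,\delta\rangle(t)\le C\lambda^2+\langle\psi,x\rangle(t).$$

Let $t\to t^*$, divide by $\lambda^2$, and let $\lambda\to0$. Since $\delta/\lambda\to z$ pointwise, Fatou's lemma shows that $\sum_i\psi_{i+1}z_i^2/x_i^3$ is integrable. This is (5.2). #

**Proof of Theorem 1.2(ii).** We keep the notation of Lemma 5.1. By Lemma 2.3.3, it suffices to prove (2.9).

*Step 1. Similarity variables.* Put

$$s=-\ln(t^*-t),\qquad s_0=-\ln(t^*-t_0)>0,\qquad\xi_i=-\ln x_i,\qquad v_i=e^{-s}w_i.$$

A dot denotes $d/ds$. For $s\ge s_0$ we have $0<v_i\le2$ by (2.2), and

$$\ln v_i=\xi_{i-1}+\xi_i-s,\qquad\dot\xi_i=\theta_iv_i=v_i+g_i,\qquad\dot\tau_i=v_{i-1}(\tau_{i-1}-\theta_{i-1}\tau_i).\tag{5.4}$$

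Here $g_i=e^{-s}b_i/x_i$ belongs to $L^1(s_0,+\infty)$, by Lemma 2.1.1(a). Define

$$L=\sum_i\big(2v_i-1-\ln(2v_i)\big)\ge0,\qquad\Delta=\sum_i(v_{i-1}+v_i-1)^2.$$

Then

$$\dot L=\sum_i(2v_i-1)(v_{i-1}+v_i-1+g_{i-1}+g_i)=\Delta+O(\|g\|).\tag{5.5}$$

So $L$ has a limit $L_\infty\in[0,+\infty]$. Put $\bar v=(1/2,\dots,1/2)^T$.

*Step 2. Self-similar quenching is not optimal.* Suppose that $L_\infty=0$. Then $v\to\bar v$ and $\xi_i=s/2+o(s)$, so $\|g\|\le Ce^{-s/3}$. Integrating (5.5) over $(s,+\infty)$ gives
$$c\|v-\bar v\|^2\le L(s)\le Ce^{-s/3}.$$
Hence the system for $\tau$ is an integrable perturbation of $\dot\tau_i=(\tau_{i-1}-\tau_i)/2$.

We use Levinson's theorem [4, Chapter 3, Theorem 8.1]. It states, in particular, that if a constant matrix $\Lambda$ has distinct eigenvalues, $\Lambda p=\mu p$, and $P\in L^1(s_0,+\infty)$, then $\dot\tau=(\Lambda+P)\tau$ has a solution with $e^{-\mu s}\tau(s)\to p$. With $\omega=\exp(2\pi\sqrt{-1}/d)$, we get a complex solution

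$$\tau_j(s)=(\omega^{-j}+o(1))\,e^{(\omega-1)s/2}.$$

It tends to zero, so the constant $\sum_iq_i\tau_i$ is zero. Thus (5.2) holds for its real and imaginary parts. On the other hand, $\sum_iq_i\to1$, and so for large $s$

$$\sum_iq_{i+1}w_i^2|\tau_i|^2\,dt=e^s\sum_iq_{i+1}v_i^2|\tau_i|^2\,ds\ge c\,e^{s\cos(2\pi/d)}\,ds.$$

For $d\ge4$ the integral diverges. Hence $L_\infty>0$.

*Step 3. Linear growth of $L$.* Let $V=[0,2]^d$ if $d$ is odd. If $d$ is even, let $V$ be the subset of $[0,2]^d$ on which $\prod_{i\text{ even}}v_i=\prod_{i\text{ odd}}v_i$. In both cases $V$ is compact and contains $v(s)$.

If $\Delta(v)=0$, then $v_i-1/2=-(v_{i-1}-1/2)$ for all $i$. In $V$ this forces $v=\bar v$. Since $L_\infty>0$, $v(s)$ eventually stays away from $\bar v$, and so $\Delta\ge c$. By (5.5),

$$-\sum_i\ln v_i(s)\ge cs\quad\text{for large }s.\tag{5.6}$$

*Step 4. A scaling limit.* Take any sequence $R\to+\infty$. The functions $\sigma\mapsto\xi_i(\max\{R\sigma,s_0\})/R$ are uniformly Lipschitz. Along a subsequence, they converge locally uniformly on $[0,+\infty)$ to nondecreasing Lipschitz functions $\Xi_i$ with $\Xi_i(0)=0$. We shall prove that

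$$\sum_i\Xi_i'\le1\quad\text{a.e.}\tag{5.7}$$

As the sequence was arbitrary, this gives $\limsup_{s\to+\infty}\sum_i\xi_i(s)/s\le1$, and hence (2.9).

Put $G_i(\sigma)=\sigma-\Xi_{i-1}(\sigma)-\Xi_i(\sigma)$. By (5.4), $G_i$ is the locally uniform limit of $-R^{-1}\ln v_i(R\sigma)$ on $(0,+\infty)$. So $G_i\ge0$, and almost everywhere

$$\Xi_i'=0\ \text{ on }\{G_i>0\},\qquad\Xi_i'=1-\Xi_{i-1}'\ \text{ on }\{G_i=0\}.\tag{5.8}$$

The first relation holds because $v_i(R\sigma)\to0$ locally uniformly on $\{G_i>0\}$. The second holds because $G_i'=0$ a.e. on $\{G_i=0\}$. It follows that $0\le\Xi_i'\le1$ for all $i$, and then that $G_i'\ge0$.

Consequently the set $J(\sigma)=\{i;\ G_i(\sigma)=0\}$ can only shrink as $\sigma$ grows. In particular it is constant on some interval $(0,\bar\sigma]$. By (5.6), $\sum_iG_i(\sigma)\ge c\sigma$, so $J(\sigma)$ is a proper subset of the ring for $\sigma>0$. It thus splits into maximal strings of consecutive indices. By (5.8), the slopes $\Xi_i'$ along each string are $1,0,1,0,\dots$.

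Therefore $\sum_i\Xi_i'(\sigma)$ is a.e. the largest size of a subset of $J(\sigma)$ containing no two neighbours. This is a nonincreasing function of $\sigma$.

Suppose that (5.7) fails. Then at least two slopes equal $1$ on $(0,\bar\sigma)$. Let $i$ be the first index of a string of $J(\bar\sigma)$, and let $j\ne i$ be another index of slope $1$. On $(0,\bar\sigma]$ we have

$$\Xi_i=\Xi_j=\sigma,\qquad\Xi_{i-1}=\Xi_{j-1}=0,\qquad G_{i-1}>0.\tag{5.9}$$

*Step 5. Two components of slope one contradict optimality.* Put $\alpha=\bar\sigma/40$, $s'=\alpha R$ and $s''=\bar\sigma R$. Let $\tau$ and $\tilde\tau$ solve the last system of (5.4), with $\tau(s')=e_i$ and $\tilde\tau(s')=e_j$. We estimate

$$\mathcal M=(\tau_i\tilde\tau_j-\tau_j\tilde\tau_i)(s'')$$

from both sides.

On $[s',s'']$ both solutions are nonnegative, and by Lemma 2.2.1(a) they are bounded independently of $R$. The components of the corresponding solutions $z$, $\tilde z$ are nondecreasing there. So (5.9) gives

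$$\tau_i(s'')\ge\frac{x_{i-1}(s'')}{x_{i-1}(s')}=e^{-o(R)},\qquad\tilde\tau_j(s'')\ge\frac{x_{j-1}(s'')}{x_{j-1}(s')}=e^{-o(R)}.$$

Since $G_{i-1}\ge G_{i-1}(\alpha)>0$ on $[\alpha,\bar\sigma]$, we have $v_{i-1}\le e^{-cR}$ on $[s',s'']$ for large $R$. As $\tilde\tau_i(s')=0$, (5.4) gives $\tilde\tau_i(s'')\le CRe^{-cR}$. Hence

$$\mathcal M\ge e^{-o(R)}.\tag{5.10}$$

For the upper bound, fix a basis of the linearized solutions in which $d-1$ members satisfy $\langle\psi,z\rangle=0$. In the variables $\tau$, all members are bounded. Of any two distinct members, at least one satisfies (5.1). Expanding the alternating form $\mathcal M$ in this basis, we get

$$\mathcal M\le C\|\tau(s_0)\|\,\|\tilde\tau(s_0)\|\,\big[(x_{i-1}x_i)^{1/2}+(x_{j-1}x_j)^{1/2}\big](s'').$$

By (5.4), $\max_l|\dot\tau_l|\le5\max_l|\tau_l|$, and the same holds for $\tilde\tau$. So both norms at $s_0$ are at most $Ce^{5\alpha R}$. With (5.9), this yields

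$$\mathcal M\le e^{10\alpha R-\bar\sigma R/2+o(R)}=e^{-\bar\sigma R/4+o(R)},$$

which contradicts (5.10). Thus (5.7) holds. #

**Proof of Theorem 1.2(iii).** Let $x^0=(r,r,r)^T\in Q$, and let $u\in\mathcal U_{ad}$ be arbitrary. Write $x_i=\bar x+\delta_i$, where $\bar x\le r$ is the mean of the components. Put $F=\bar x^2-100\|\delta\|^2$.

While $F>0$ we have $\|\delta\|<\bar x/10$ and $x_i>9\bar x/10$. We use the identities

$$\frac1{x_i}=\frac1{\bar x}-\frac{\delta_i}{\bar x^2}+\frac{\delta_i^2}{\bar x^2x_i},\qquad\sum_i\delta_i\delta_{i-1}=-\frac{\|\delta\|^2}2,$$

the second of which holds because $d=3$. They give

$$\frac{2\bar x}3\sum_i\frac1{x_i}\le2+\frac{\|\delta\|^2}{\bar x^2},\qquad\sum_i\frac{\delta_i}{x_{i-1}}\ge\Big(\frac12-\frac19\Big)\frac{\|\delta\|^2}{\bar x^2}.$$

Also $\partial F/\partial x_i=2\bar x/3-200\delta_i$. Hence $\|\nabla F\|\ge\bar x$, and $\|\nabla F\|^2-4F/3$ is a constant multiple of $\|\delta\|^2$. So $\|\nabla F\|\le2\sqrt{F/3}+C_1\|\delta\|^2/\bar x$, with an absolute constant $C_1$. Therefore

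$$F'\ge-2-2\rho_0\sqrt{F/3}+(76-C_1\rho_0r)\frac{\|\delta\|^2}{\bar x^2}.$$

If $C_1\rho_0r\le76$, then $(\sqrt F)'\ge-1/\sqrt F-\rho_0/\sqrt3$ while $F>0$. Since $F(0)=r^2$ and $F\to0$ at the quenching time,

$$T_q(x^0,u)\ge\int_0^r\frac{da}{1/a+\rho_0/\sqrt3}.$$

Equality holds for the constant control $\rho_0(1,1,1)^T/\sqrt3$, which is therefore optimal. Its state has three equal components, so it does not quench in relay. #

## 6 Chattering of Optimal Controls

**Proof of Theorem 1.3.** Take $t_k$, $a_k$, $\eta_k$ and $I_k$ from Lemma 2.3.2 and its proof, with $T=t^*$. That lemma gives (1.5). Recall that $\sum_iq_i\to1$ and that $\psi_j'=-q_{j+1}/x_j$.

*Step 1. The adjoint state at a handover time.* We claim that

$$\psi_k(t_k)\sim a_k,\qquad\psi_{k-1}(t_k)=O(a_k),\qquad\psi_j(t_k)=o(a_k)\quad(j\ne k-1,k).\tag{6.1}$$

First, $\psi_k(t_k)=a_kq_k(t_k)=O(a_k)$. By (2.5), the decrease of $\psi_j$ over $I_k$ is $o(a_k)$ for $j\ne k-1,k$. For $j=k-1$ it is $O(a_k)$, because $x_{k-1}\ge a_k/2$ on $I_k$ and $|I_k|\le2a_k^2$.

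Let $1\le l\le d-1$. Then $\psi_{k+l}(t_k)$ is the sum of $\psi_{k+l}(t_{k+l})=O(a_{k+l})$ and the decreases of $\psi_{k+l}$ over $I_k,\dots,I_{k+l-1}$. Since $a_{k+1}=o(a_k)$, this proves the last two relations of (6.1). These relations and (1.4) imply $q_j(t_k)\to0$ for all $j\ne k$. So $q_k(t_k)\to1$, which is the first relation.

*Step 2. Between handover times.* On $I_k$,

$$x_k(t)\le a_{k+1}+\frac{3(t^*-t)}{a_k},\qquad t^*-t\le2x_k(t)\min\{a_k,x_{k+1}(t)\},\tag{6.2}$$

by (2.1) and (2.2). For $j\ne k,k+1$ we have $x_j\ge a_k/2$ on $I_k$, and so

$$\psi_j(t)\le\psi_j(t_{k+1})+C(t^*-t)/a_k.\tag{6.3}$$

Also $\psi_{k+1}=q_{k+1}x_k$, and $x_k\ge a_{k+1}$ on $I_k$. Hence (6.1)–(6.3) give

$$\psi_j\le Cx_k\quad\text{on }I_k,\text{ for all }j\ne k.\tag{6.4}$$

For $j\ne k,k+1,k+2$, it follows that $q_j\le Ca_k/x_{j-1}\le C\eta_k$ on $I_k$. For $j=k+2$, we use (6.2), (6.3) and $\psi_{k+2}(t_{k+1})=o(a_{k+1})$ to get

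$$q_{k+2}\le o(1)+C\min\{x_k/x_{k+1},\ x_k/a_k\}.$$

This tends to zero by (2.6). Thus $q_k+q_{k+1}\to1$ uniformly on $I_k$. For large $k$, we conclude that
$$(\psi_kx_k)'=-q_{k+1}-\theta_kq_k\le-1/3\quad\text{on }I_k.$$

If $t\in I_k$ and $t^*-t\ge2\varepsilon_{k+1}$, integration over $[t,t_{k+1}]$ gives $\psi_kx_k\ge(t^*-t)/6$. With (6.2) and (6.4), we obtain for these $t$

$$\sum_{j\ne k}\frac{\psi_j(t)}{\psi_k(t)}\le\frac{Cx_k(t)^2}{t^*-t}\le C\Big(\frac{t^*-t}{\varepsilon_k}+\frac{\varepsilon_{k+1}}{t^*-t}\Big).\tag{6.5}$$

*Step 3. Near a handover time.* We claim that, for each $M>1$,

$$\frac{\psi(t^*-r\varepsilon_k)}{a_k}-(re_{k-1}+e_k)\to0\quad\text{in }C^1([1/M,M])\text{ as a function of }r.\tag{6.6}$$

Evaluate $Y_j=a_k/x_j$ and $P_j=\psi_j/a_k$ at $t=t^*-r\varepsilon_k$. They solve

$$\frac{dY_j}{dr}=-\frac{\varepsilon_k}{a_k^2}\,\theta_jY_j^2Y_{j-1},\qquad\frac{dP_j}{dr}=\frac{\varepsilon_k}{a_k^2}\,Y_j^2P_{j+1}.\tag{6.7}$$

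The factors $\varepsilon_k/a_k^2$ and $\theta_j$ tend to $1$, uniformly for $r\in[1/M,M]$.

By (6.1), every subsequence has a further subsequence along which $k$ is constant modulo $d$ and $P_{k-1}(1)$ tends to some number $p$. At $r=1$, the values $Y_{k-1}$, $Y_k$ and $P_k$ tend to $1$, while $Y_j$ and $P_j$ tend to $0$ for $j\ne k-1,k$. Since $d\ge3$, the solution of the limit system with these data is

$$Y_{k-1}=1,\quad Y_k=\frac1r,\quad P_k=1,\quad P_{k-1}=p+r-1,\qquad Y_j=P_j=0\quad(j\ne k-1,k).$$

By continuous dependence, the solutions of (6.7) converge to it locally uniformly on $(0,+\infty)$. By (6.7) again, the convergence of $P$ holds in $C^1$. For $0<r<1$, (6.2) and (6.4) give $0\le p+r-1\le Cr$ in the limit. Hence $p=1$, and (6.6) follows.

*Step 4. Conclusion.* Let $M\ge2$. On the part of $I_k$ where $t^*-t\ge\varepsilon_k/M$, (1.6) follows from (6.6). On the part where $t^*-t\le M\varepsilon_{k+1}$, it follows from (6.6) with $k+1$ in place of $k$. On the rest of $I_k$, the error in (1.6) is at most $C/M$ by (6.5), with $C$ independent of $M$. Let $k\to+\infty$, and then $M\to+\infty$. #

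**Proof of Corollary 1.4.** (i) At each point of $I_k$, at least one of the coefficients of $e_{k-1}$ and $e_{k+1}$ in (1.6) is at most $\sqrt{\varepsilon_{k+1}/\varepsilon_k}$, which tends to zero. So every limit point of $\psi/\sum_i\psi_i$ lies on the polygon. By (6.6), every point of the polygon is a limit point. Finally, $u^*=\rho_0B^T\psi/\|B^T\psi\|$, and the map $p\mapsto B^Tp/\|B^Tp\|$ is continuous and injective on the simplex $\{p\ge0;\ \sum_ip_i=1\}$.

(ii) Put $\phi=\sum_i\beta_i\psi_i$. By (1.3), $u^*=\rho_0\operatorname{sgn}\phi$ a.e. on the set where $\phi\ne0$. Choose $M\ge2$ larger than all the ratios $|\beta_i/\beta_j|$. By (6.5), we can take $M$ so large that, for all large $k$, $\phi(t)$ has the sign of $\beta_k$ whenever
$$M\varepsilon_{k+1}\le t^*-t\le\varepsilon_k/M.$$

In the remaining windows $t^*-t=r\varepsilon_k$, $1/M\le r\le M$, (6.6) shows that $\phi/a_k-(r\beta_{k-1}+\beta_k)\to0$ in $C^1$. So, for large $k$, the $k$th window contains no zero of $\phi$ if $\beta_{k-1}\beta_k>0$. If $\beta_{k-1}\beta_k<0$, it contains exactly one zero, which is simple and satisfies $t^*-t\sim|\beta_k/\beta_{k-1}|\,\varepsilon_k$.

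Thus, from some index on, any $d$ consecutive windows contain exactly $\nu$ switchings, and there are none between the windows. Since $\log^*(1/(t^*-t))=k+O(1)$ on $I_k$ by (1.5), we obtain (1.7). #
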